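\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,dsfont}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of the Switching Structure in Remote Estimation of Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of Luo and Pappas in which a sensor reports an irreducible binary Markov source over an i.i.d.\ packet-drop channel. The objective is the long-run average of a weighted sum of the Age of Missed Alarm, the Age of False Alarm, and a nonnegative transmission cost. Their main theorem states that a switching policy, with one age threshold per error type, is optimal. For positively correlated or i.i.d.\ sources, two thresholds also describe the actions in the synced states. We give a short, self-contained proof of both assertions, including the existence of an optimal policy. The idea is to set the relative value to zero in both synced states and to let the constant in Bellman's equation depend on the source state. The resulting equation is solved by a bounded monotone iteration, so no general theorem on Markov decision processes is needed. Both thresholds are finite when both errors have positive weight. We also show that an infinite threshold must be allowed when one weight is zero and transmissions are costly.
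\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ sensor} that pays for every packet has to decide how long a wrong estimate at the receiver can be tolerated. The Age of Incorrect Information (AoII)~\cite{maatouk2020} models this trade-off by charging for the duration of the current error. For a source with a normal state and an alarm state, Luo and Pappas~\cite{luo2024} split this duration into the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA), and weighted the two differently. Their main result~\cite[Theorem~1]{luo2024} is that a \emph{switching policy} is optimal: during an error, the sensor waits until the age reaches a threshold that depends on the error type, and then transmits until the error ends.

The underlying Markov decision process (MDP) has infinitely many states and unbounded costs, and it is multichain. Even the existence of an average-cost optimal policy therefore needs an argument. We address the following question:
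\begin{quote}
\emph{Can the existence and the shape of the optimal policy be obtained together by a direct calculation?}
\end{quote}

The proof in~\cite{luo2024} has three stages. It first analyzes an auxiliary randomized policy, finding its stationary distribution and bounding its first passage times and costs. It then obtains Bellman's equation from Sennott's existence theory~\cite[Corollary~7.5.10]{sennott}. Finally, it checks four monotonicity and submodularity conditions in order to apply a theorem on monotone policies~\cite[Theorem~8.11.3]{puterman}.

Related models have been treated in several ways. Luo and Pappas extended the switching structure to finite-state sources and nonlinear age costs, under a different timing of transmissions~\cite{luo2024cost}. Cosandal, Akar, and Ulukus proved the optimality of multi-threshold policies for continuous-time sources, and studied these policies through a semi-Markov model embedded at synchronization times~\cite{cosandal}. Cycles between synchronization times are also used in~\cite{bountrogiannis} to evaluate multi-threshold policies in discrete time.

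The closest earlier argument, and the shortest we know, shows that the relative value function increases with the age and reads off a threshold. Maatouk \emph{et al.}\ used it for the AoII~\cite{maatouk2020,maatouk2023}, and Luo and Pappas used it for a receiver with a maximum a posteriori estimator~\cite{luo2025role}. These works take Bellman's equation, or the convergence of relative value iteration, from general MDP theory. We keep their last step, but construct the monotone function directly.

This paper makes two contributions. (1) We prove~\cite[Theorem~1]{luo2024} using one bounded monotone iteration and one telescoping sum. The new step is a normalization under which relative value iteration becomes order preserving. The proof needs no discounting, first passage analysis, or submodularity, and it relies on the source being binary. (2) We make the scope of the theorem precise. The thresholds are finite when both errors have positive weight, but one must be infinite when a weight vanishes and transmissions are costly. With positive weights and a success probability strictly between zero and one, \emph{every} optimal stationary deterministic policy is a switching policy.

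The general tools are borrowed. Subtracting the value at a reference state is the idea of White's relative value iteration~\cite{white}. That a cost depending only on an uncontrolled variable does not affect the optimal policy is well known; see, e.g.,~\cite{dietterich}. Iterating an order-preserving map from a least element is classical, and reversing the order in one of two components is standard for competitive systems~\cite{smith}. The telescoping sum is the usual verification argument~\cite[Ch.~V]{ross}. All these steps are carried out below.

\textit{Organization:} Section~\ref{sec:model} recalls the model, and Section~\ref{sec:problem} states the problem and the equation to be solved. The theorem is proved in Section~\ref{sec:switching}. Section~\ref{sec:scope} and the appendices, on which that proof does not depend, discuss its scope. Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
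\subsection{Remote Estimation Model}
The model is that of~\cite{luo2024}.

\subsubsection{Source}
The source $\{X_t\}_{t\geq1}$ is a Markov chain on $\{0,1\}$, where $1$ is the alarm state, with transition matrix
\begin{align*}
Q=\begin{bmatrix}1-p&p\\ q&1-q\end{bmatrix},\qquad 0<p,q<1.
\end{align*}
The sensor has no influence on it, and the law of $X_t$ converges to $(\frac{q}{p+q},\frac{p}{p+q})$. Let $\kappa>0$ be the smallest entry of $Q$, so that all entries lie in $[\kappa,1-\kappa]$.

\subsubsection{Channel}
Each packet is delivered with probability $p_s$ and lost with probability $p_f=1-p_s$, independently of the source and of the past. We take $0<p_s\leq1$. (If $p_s=0$, packets have no effect and never transmitting is optimal.)

\subsubsection{Sensor and Receiver}
The estimate $\hat X_t$ is the last value delivered, and the sensor knows it through feedback. Given the history $I_t=(X_{1:t},\hat X_{1:t},A_{1:t-1})$, the sensor selects $A_t\in\{0,1\}$, possibly at random. If $A_t=1$, the sample $X_{t+1}$ is sent in the next slot, and its delivery makes $\hat X_{t+1}=X_{t+1}$. Without a delivery, $\hat X_{t+1}=\hat X_t$. We write $\Pi$ for the set of all such history-dependent policies.

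\subsection{Age Processes and Cost}
The age satisfies $\Delta_t=0$ if $X_t=\hat X_t$, and $\Delta_t=\Delta_{t-1}+1$ otherwise. Since $X_t$ and $\Delta_t$ determine $\hat X_t$, we use the state
\begin{align*}
S_t=(X_t,\Delta_t)\in\mathcal S:=\{0,1\}\times\{0,1,2,\ldots\}.
\end{align*}
The two states $(i,0)$ are \emph{synced}; they are written $(i,i,0)$ in~\cite{luo2024}. The states $(i,\delta)$ with $\delta\geq1$ are \emph{errors}, written $(i,1-i,\delta)$ there. The age of an error is the AoMA if $i=1$ and the AoFA if $i=0$. For a given $\beta\in[0,1]$, the cost of a state is
\begin{align*}
c(i,\delta)=w_i\delta,\qquad w_1=\beta,\quad w_0=1-\beta.
\end{align*}

\subsection{System Dynamics}
Slot $t+1$ is in error exactly when $X_{t+1}\neq\hat X_t$ and no packet is delivered. Hence only one error state $s^+$ can follow a given state $s=(i,\delta)$. This state and the probability $\rho(s)$ that $X_{t+1}\neq\hat X_t$ are
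\begin{align}
\begin{aligned}
s^+&=(i,\delta+1),&\rho(s)&=Q_{i,i},&&\text{if }\delta\geq1,\\
s^+&=(1-i,1),&\rho(s)&=Q_{i,1-i},&&\text{if }\delta=0.
\end{aligned}\label{eq:successor}
\end{align}
Whatever the earlier history,
\begin{align}
\Pr[S_{t+1}=s^+\mid S_t=s,A_t=a]=(1-p_sa)\rho(s).\label{eq:dynamics}
\end{align}
With the remaining probability, $S_{t+1}$ is synced.

\section{Problem Formulation and Reduction}\label{sec:problem}
\subsection{Problem Formulation}
Each transmission costs $\lambda\geq0$. As in~\cite{luo2024}, the per-stage cost is
\begin{align*}
\ell(s,a)=\mathbb E[c(S_{t+1})\mid S_t=s,A_t=a]+\lambda a.
\end{align*}
For a fixed initial state, let
\begin{align*}
\mathcal L(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi[\ell(S_t,A_t)].
\end{align*}
A policy is \emph{optimal} if it attains $\mathcal L^*=\inf_{\pi\in\Pi}\mathcal L(\pi)$.

\subsection{Reduced Optimality Equation}
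Let $h=(h_0,h_1)$ be a pair of real sequences indexed by $\delta\geq1$. We regard $h$ as a function on $\mathcal S$ that vanishes in \emph{both} synced states: $h(i,0)=0$, and $h(i,\delta)=h_i(\delta)$ for $\delta\geq1$. Define
\begin{align*}
u(s)=\rho(s)h(s^+),\qquad \varphi(x)=\min\{x,\ \lambda+p_fx\}.
\end{align*}
The function $\varphi$ is continuous and nondecreasing, and $\varphi(x)=x$ for $x\leq0$. By~\eqref{eq:dynamics},
\begin{align}
&\lambda a+\mathbb E[h(S_{t+1})\mid S_t=s,A_t=a]\notag\\
&\qquad=\lambda a+(1-p_sa)u(s)\ \geq\ \varphi(u(s)),\label{eq:one-step}
\end{align}
with equality for the action
\begin{align}
\pi^*(s):=\mathds 1\{p_su(s)\geq\lambda\}.\label{eq:greedy}
\end{align}

Bellman's equation has a single constant, which leaves room to prescribe the value at only one state. We allow one constant for each source state, and look for a solution of
\begin{align}
\theta_i+h(s)=c(s)+\varphi(u(s)),\qquad s=(i,\delta)\in\mathcal S.\label{eq:two-constants}
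\end{align}
This will suffice because the time average of $\theta_{X_t}$ is the same under all policies. For $\delta=0$, equation~\eqref{eq:two-constants} reads $\theta_i=\varphi(Q_{i,1-i}h_{1-i}(1))$, which we take as the definition of $\theta_i$. The remaining equations are then $h=\Phi h$, where, for $\delta\geq1$,
\begin{align}
(\Phi h)_i(\delta):=w_i\delta&+\varphi\big(Q_{i,i}\,h_i(\delta+1)\big)\notag\\
&-\varphi\big(Q_{i,1-i}\,h_{1-i}(1)\big).\label{eq:operator}
\end{align}

\section{Structure of the Optimal Policy}
\subsection{Existence of an Optimal Switching Policy}\label{sec:switching}
We begin by solving the reduced equation. Put $M=(\lambda+1/p_s)/(\kappa p_s)$.

\begin{proposition}\label{prop:fixed-point}
The equation $h=\Phi h$ has a solution in which $h_0$ and $h_1$ are nondecreasing and
\begin{align}
w_i\delta-M\leq h_i(\delta)\leq M+\delta/p_s,\qquad\delta\geq1.\label{eq:growth}
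\end{align}
\end{proposition}
\begin{IEEEproof}
Let $\mathcal K$ be the set of pairs of nondecreasing sequences with $-M\leq h_i(\delta)\leq M+\delta/p_s$. For $h\in\mathcal K$, any entry $r$ of $Q$, $j\in\{0,1\}$, and $\delta\geq0$,
\begin{align*}
-rM\leq\varphi\big(rh_j(\delta+1)\big)&\leq\lambda+p_fr\big(M+(\delta+1)/p_s\big)\\
&\leq rM+p_f\delta/p_s,
\end{align*}
where the last step uses $\lambda+1/p_s\leq p_srM$. Apply this to the two $\varphi$-terms of~\eqref{eq:operator}, with $\delta=0$ for the second. Since $Q_{i,i}+Q_{i,1-i}=1$ and $w_i+p_f/p_s\leq1/p_s$, we find that $\Phi h$ satisfies~\eqref{eq:growth}. Also, $(\Phi h)_i(\delta)$ is nondecreasing in $\delta$, because $\varphi$ and $h_i$ are nondecreasing. Thus $\Phi$ maps $\mathcal K$ into itself.

Write $h\preceq h'$ if $h_0\leq h'_0$ and $h_1\geq h'_1$ pointwise. By~\eqref{eq:operator}, $(\Phi h)_i$ is nondecreasing in $h_i$ and nonincreasing in $h_{1-i}$, so $\Phi$ preserves $\preceq$. The set $\mathcal K$ has a least element $h^{(0)}$ in this order, namely $h^{(0)}_0(\delta)=-M$ and $h^{(0)}_1(\delta)=M+\delta/p_s$. Therefore
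\begin{align*}
h^{(0)}\preceq\Phi h^{(0)}\preceq\Phi^2h^{(0)}\preceq\cdots.
\end{align*}
Each coordinate of this sequence is monotone and bounded, so the sequence converges pointwise to some $h\in\mathcal K$. Continuity of $\varphi$ gives $h=\Phi h$, and hence also~\eqref{eq:growth}.
\end{IEEEproof}

\begin{remark}
The map $\Phi$ is relative value iteration with a separate reference state for each value of the source. With this choice, the term subtracted in the equation for $h_i$ involves only $h_{1-i}$. This is why the iteration is monotone.
\end{remark}

The second part of the theorem uses the following condition, which is Assumption~1 of~\cite{luo2024}.

\begin{assumption}\label{ass:source}
The source has nonnegative correlation, that is, $p+q\leq1$.
\end{assumption}

\begin{theorem}[Luo and Pappas~\cite{luo2024}]\label{thm:main}
Let $0<p,q<1$, $0<p_s\leq1$, $\lambda\geq0$, and $0\leq\beta\leq1$. There is a stationary deterministic policy $\pi^*$, optimal in $\Pi$ from every initial state, with the following properties.
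\begin{itemize}
\item[(i)] For some actions $a_0,a_1\in\{0,1\}$ and thresholds $\tau_0,\tau_1\in\{1,2,\ldots\}\cup\{\infty\}$,
\begin{align}
\pi^*(i,\delta)=\begin{cases}a_i,&\delta=0,\\ \mathds 1\{\delta\geq\tau_i\},&\delta\geq1.\end{cases}\label{eq:switching}
\end{align}
The threshold $\tau_i$ is finite if $w_i>0$. In particular, both thresholds are finite if $0<\beta<1$.
\item[(ii)] Under Assumption~\ref{ass:source}, $a_i=1$ implies $\tau_{1-i}=1$. Thus, along each of the two sequences
\begin{align*}
(i,0),\ (1-i,1),\ (1-i,2),\ \ldots,
\end{align*}
the policy transmits exactly when the age is at least a threshold, which may now be zero.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take $h$ from Proposition~\ref{prop:fixed-point} and $\pi^*$ from~\eqref{eq:greedy}.

\textit{Optimality:} Let $v=h-c$. Under any policy $\pi\in\Pi$, relations~\eqref{eq:one-step} and~\eqref{eq:two-constants} give
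\begin{align}
\ell(S_t,A_t)+\mathbb E[v(S_{t+1})\mid I_t,A_t]\geq\theta_{X_t}+v(S_t),\label{eq:drift}
\end{align}
with equality if $A_t=\pi^*(S_t)$. Taking expectations and summing,
\begin{align}
\sum_{t=1}^T\mathbb E^\pi[\ell(S_t,A_t)]\geq{}&\sum_{t=1}^T\mathbb E[\theta_{X_t}]\notag\\
&+v(S_1)-\mathbb E^\pi[v(S_{T+1})].\label{eq:telescope}
\end{align}
By~\eqref{eq:dynamics}, $\mathbb E^\pi[\Delta_{t+1}]\leq(1-\kappa)(\mathbb E^\pi[\Delta_t]+1)$, so the mean age is bounded in $t$. Since $|v(i,\delta)|\leq M+\delta/p_s$ by~\eqref{eq:growth}, the last term of~\eqref{eq:telescope} is bounded in $T$. Dividing by $T$ and letting $T\to\infty$ yields
\begin{align*}
\mathcal L(\pi)\geq\frac{q\theta_0+p\theta_1}{p+q},
\end{align*}
with equality for $\pi=\pi^*$. Hence $\pi^*$ is optimal.

\textit{Structure:} Suppose that $\pi^*(s)=1$ and $\rho(s^+)\geq\rho(s)$. Then $h(s^+)\geq0$ by~\eqref{eq:greedy}. The states $s^+$ and $s^{++}:=(s^+)^+$ are errors of the same type with consecutive ages, so $h(s^{++})\geq h(s^+)$. It follows that
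\begin{align}
u(s^+)=\rho(s^+)h(s^{++})\geq\rho(s)h(s^+)=u(s),\label{eq:propagate}
\end{align}
and therefore $\pi^*(s^+)=1$. By~\eqref{eq:successor}, the difference $\rho(s^+)-\rho(s)$ equals $0$ in every error state, which proves~\eqref{eq:switching}. It equals $1-p-q$ in both synced states, which proves (ii). Finally, if $w_i>0$, then $u(i,\delta)\to\infty$ as $\delta\to\infty$ by~\eqref{eq:growth}, so $\tau_i$ is finite.
\end{IEEEproof}

In the notation of~\cite{luo2024}, $\tau_1$ and $\tau_0$ are the AoMA and AoFA thresholds $\bar\delta^*$ and $\underline\delta^*$, and $a_0$ and $a_1$ are the actions $\bar a^*$ and $\underline a^*$. The two sequences in (ii) are the two ordered sets of~\cite[Definition~3]{luo2024}.

\begin{remark}
The usual Bellman equation can be recovered. Put $V(i,\delta)=v(i,\delta)+bi$ with $b=(\theta_1-\theta_0)/(p+q)$. Since $\theta_0+pb=\theta_1-qb=\mathcal L^*$, relation~\eqref{eq:drift} and its equality case give
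\begin{align*}
\mathcal L^*+V(s)=\min_a\big\{\ell(s,a)+\mathbb E[V(S_{t+1})\mid s,a]\big\}.
\end{align*}
The minimum is attained by $\pi^*(s)$, which is how the optimal policy is specified in~\cite{luo2024}.
\end{remark}

\subsection{Scope of the Switching Structure}\label{sec:scope}
The statement in~\cite{luo2024} allows $\beta\in[0,1]$ and does not mention infinite thresholds, although the later paper~\cite{luo2024cost} admits them. The next result shows that they are needed at $\beta\in\{0,1\}$.

\begin{proposition}\label{prop:endpoint}
In the setting of Theorem~\ref{thm:main}, let $\lambda>0$ and $w_i=0$. Then no policy of the form~\eqref{eq:switching} with $\tau_i<\infty$ is optimal.
\end{proposition}
\begin{IEEEproof}
(Sketch) Holding the estimate at $1-i$ forever is free, whereas a finite threshold incurs cost at a positive rate. The full argument is in Appendix~\ref{app:endpoint}.
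\end{IEEEproof}

One may also ask whether an optimal stationary policy can have a different shape. If $p_s=1$ or $\beta\in\{0,1\}$, some states may not occur in the long run, and the average cost need not determine the actions there. In all other cases the shape is forced.

\begin{proposition}\label{prop:every}
In the setting of Theorem~\ref{thm:main}, let $0<\beta<1$ and $p_s<1$. Then every stationary deterministic policy that is optimal from some initial state has properties (i) and (ii).
\end{proposition}
\begin{IEEEproof}
(Sketch) Such a policy visits every state with positive frequency, so it must attain equality in~\eqref{eq:one-step} everywhere. The full argument is in Appendix~\ref{app:every}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We gave an elementary proof of the switching theorem of Luo and Pappas for binary Markov sources. Proposition~\ref{prop:fixed-point} solved a reduced optimality equation by monotone iteration, and Theorem~\ref{thm:main} derived both the optimality and the shape of the policy from that solution. Propositions~\ref{prop:endpoint} and~\ref{prop:every} gave conditions under which a threshold must be infinite and under which the shape is forced. The normalization is available because the source is uncontrolled. The order argument uses the fact that there are only two error types, and we make no claim for larger alphabets.

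\appendices

\section{Proof of Proposition~\ref{prop:endpoint}}\label{app:endpoint}
Let $j=1-i$, so that $w_j=1$. Consider the policy that transmits exactly when $\hat X_t=i$. Each of its transmissions changes the estimate to $j$ with probability at least $\kappa p_s$, and no cost is incurred afterwards. The time until this change has a geometric tail, so the expected total cost is finite. Hence $\mathcal L^*=0$.

Now let $\pi$ have the form~\eqref{eq:switching} with $\tau=\tau_i<\infty$, and consider the event
\begin{align*}
E_t=\{X_t=j,\ X_{t+1}=\cdots=X_{t+\tau}=i\}.
\end{align*}
Suppose that $E_t$ occurs. If $S_t$ is an error, then $c(S_t)\geq1$. If $S_t$ is synced and $A_t=\cdots=A_{t+\tau-1}=0$, then $S_{t+\tau}=(i,\tau)$, and so $A_{t+\tau}=1$. In every case,
\begin{align*}
c(S_t)+\lambda(A_t+\cdots+A_{t+\tau})\geq\min\{1,\lambda\}\,\mathds 1\{E_t\}.
\end{align*}
Taking expectations and averaging over $t$, we obtain
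\begin{align*}
(\tau+1)\mathcal L(\pi)\geq\min\{1,\lambda\}\lim_{t\to\infty}\Pr[E_t]>0.
\end{align*}
Thus $\pi$ is not optimal.

\section{Proof of Proposition~\ref{prop:every}}\label{app:every}
Let $\pi$ be stationary, deterministic, and optimal from the given initial state. Call a state $s$ \emph{frequent} if, under $\pi$,
\begin{align*}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[S_t=s]>0.
\end{align*}
If~\eqref{eq:one-step} were strict for $a=\pi(s)$ at a frequent state, keeping this excess in the sum~\eqref{eq:telescope} would give $\mathcal L(\pi)>\mathcal L^*$. Hence, at every frequent state, $\pi$ transmits if $p_su(s)>\lambda$ and is idle if $p_su(s)<\lambda$.

We claim that all states are frequent. Any state reachable under $\pi$ from a frequent state is frequent. Each transition leads to a synced state with probability at least $\kappa$, so some $(i,0)$ is frequent. Since $p_f>0$, so are all the errors $(1-i,\delta)$, $\delta\geq1$. As $u(1-i,\delta)\to\infty$, the policy transmits in one of them, and then reaches $(1-i,0)$ with positive probability. Thus $(1-i,0)$ is frequent, and so are all the errors $(i,\delta)$. This proves the claim.

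By~\eqref{eq:operator}, $h_i(\delta)-w_i\delta$ is nondecreasing, so both $h_0$ and $h_1$ are strictly increasing. The inequality in~\eqref{eq:propagate} is therefore strict whenever $p_su(s)\geq\lambda$ and $\rho(s^+)\geq\rho(s)$. Consequently, if $\rho(s^+)\geq\rho(s)$, then
\begin{align*}
\pi(s)=1&\ \Longrightarrow\ p_su(s)\geq\lambda\\
&\ \Longrightarrow\ p_su(s^+)>\lambda\ \Longrightarrow\ \pi(s^+)=1.
\end{align*}
This applies to every error state, and to the synced states under Assumption~\ref{ass:source}. Since $\pi$ transmits at all sufficiently large ages, properties (i) and (ii) follow.

\end{document}
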